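# Matrix-Scaled Fixed Point Algorithm for Computing the Matrix Square Root at a Condition-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the square root of a real symmetric positive definite $n\times n$ matrix $A$, in exact arithmetic with scalar square roots. Replacing the scalar parameter in the fixed point method of Oviedo, Lara and Dalmau by a diagonal matrix leads to an iteration that contracts the Thompson metric by any prescribed factor $\gamma\le 1/2$, for every $A$ and from every positive definite start. A step uses one inverse and two products. The set-up uses one rank-revealing factorization and $O(\log\log n+\log(1/\gamma))$ products and inverses. A second method reaches Thompson accuracy $\epsilon$ with one such factorization and the work of $O(\log\log(n/\epsilon))$ products and inverses. Neither bound involves the condition number of $A$. In contrast, methods that form a rational function of $A$ need at least $\log_2\lfloor n/2\rfloor$ products and inverses in the worst case, even for constant accuracy.

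## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $n\ge2$, be symmetric positive definite with condition number $\kappa$. We want the positive definite solution $S=A^{1/2}$ of

$$X^2=A. \tag{1.1}$$

This matrix is needed for polar decompositions, matrix means and the whitening of data [8]. Errors are measured in the Thompson metric, for which $\delta_T(X,S)\le\epsilon$ means $e^{-\epsilon}S\preceq X\preceq e^{\epsilon}S$. We work in exact real arithmetic with comparisons and scalar square roots. A *matrix operation* is a product or an inverse of order $n$.

The classical method for (1.1) is Newton's iteration $X_{k+1}=\frac12(X_k+AX_k^{-1})$, started at a matrix that commutes with $A$. With good scaling [3], and in the higher-order Zolotarev versions of Gawlik [6], it needs

$$O(\log\log\kappa+\log\log(1/\epsilon)) \tag{1.2}$$

matrix operations. The same holds for the polar factor [13]. These iterations cannot be started from an arbitrary approximation of $S$.

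Other methods do correct their starting point. Gradient descent [9] takes a number of steps polynomial in $\kappa$. Sra [16] showed that

$$X_{k+1}=[(X_k+A)^{-1}+(X_k+I)^{-1}]^{-1}$$

is a Thompson contraction on an order interval, with a constant that tends to $1$ as $\kappa$ grows. Gao, Kressner and Shao [5] refine a low-precision spectral decomposition by Newton's method with a frozen Jacobian. Their convergence conditions are local and involve the conditioning of $A$.

Oviedo, Lara and Dalmau [14] proposed the cheaper iteration

$$X_{k+1}=(A+\mu X_k)(X_k+\mu I)^{-1},\qquad \mu>0. \tag{1.3}$$

Their main theorem states that $\delta_T(X_k,S)\le\gamma^k\delta_T(X_0,S)$ for some $\gamma<1$ depending on $A$ and $\mu$. It has to be read for starts that commute with $A$, since otherwise the iterates need not be symmetric. For such starts, let $x$ and $\sigma$ be corresponding eigenvalues of $X_k$ and $S$. A step multiplies $(x-\sigma)/(x+\sigma)$ by $(\mu-\sigma)/(\mu+\sigma)$. Hence no $\mu$ gives a worst-case factor below $(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$.

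Bounds free of $\kappa$ come from the strongly polynomial approximate singular value decompositions of Diakonikolas, Tzamos and Kane [4] and of Allamigeon, Dadush, Loho, Natura and Végh [1, §9]. The latter boost a pivoted QR factorization by the power method. With repeated squaring, this idea gives $S$ in $O(\log(n/\epsilon))$ matrix operations. Fast eigensolvers [15] control a normwise error, so their cost for a given Thompson accuracy depends on $\log\kappa$.

We prove two results that hold uniformly over all positive definite $A$. The first (Theorem 3.5) concerns a fixed point iteration in which a diagonal matrix takes the place of $\mu$. For any chosen $\gamma\in(0,1/2]$ and every $X_0\succ0$,

$$\delta_T(X_k,S)\le\gamma^k\min\{1,\delta_T(X_0,S)\},\qquad k\ge1 .$$

A step costs one inverse and two products. The set-up costs one $O(n^3)$ factorization and $O(\log\log n+\log(1/\gamma))$ matrix operations.

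The second (Theorem 3.7) concerns a method that attains accuracy $\epsilon\le1/2$ with one factorization and the work of $O(\log\log(n/\epsilon))$ matrix operations. This replaces $\kappa$ by $n$ in (1.2), and it is exponentially smaller than the condition-free count $O(\log(n/\epsilon))$. To our knowledge both results are new.

Section 2 derives the methods and Section 3 analyzes them. Section 4 shows that rational iterations with scalar parameters cannot match them, and Section 5 concludes.

## 2 Two matrix-scaled methods

Throughout, $\|\cdot\|$ is the spectral norm, $\circ$ is the entrywise product, $\operatorname{sym}Z=(Z+Z^\top)/2$, and

$$h=\lceil\log_2(n+1)\rceil,\qquad K=n^{2h}.$$

Both methods factor a nonsingular matrix $G$ as

$$G=QDT,\qquad Q\text{ orthogonal},\quad D\succ0\text{ diagonal},\quad \|T\|,\|T^{-1}\|\le K. \tag{2.1}$$

Lemma 3.2 shows how to do so. They then work with $Q^\top AQ$, whose square root is $Q^\top SQ$. We keep the names $A$ and $S$ after this change of basis.

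Let $M=\operatorname{diag}(m_1,\dots,m_n)\succ0$. For $X\succ0$ define

$$Y=M^{-1/2}XM^{-1/2},\qquad W=(I+Y)^{-1},\qquad N=M^{-3/2}AM^{-1/2}-I. \tag{2.2}$$

The map $X\mapsto W$ is a bijection from the positive definite cone onto $\{0\prec W\prec I\}$. Equation (1.1) is equivalent to $M^{-1}YM=(I+N)Y^{-1}$. Adding $I$ and inverting gives

$$M^{-1}WM=Y(Y+I+N)^{-1}=(I-W)(I+NW)^{-1}.$$

Now add $W$ to both sides. The $(i,j)$ entry on the left becomes $(1+m_j/m_i)W_{ij}$. Thus the matrix $W_*$ that corresponds to $S$ satisfies

$$W_*=C\circ\Phi(W_*),\qquad C_{ij}=\frac{m_i}{m_i+m_j},\qquad \Phi(W)=W+(I-W)(I+NW)^{-1}. \tag{2.3}$$

Our first method iterates this equation and symmetrizes.

**Algorithm 1 (matrix-scaled fixed point method).** Input: $A\succ0$, $X_0\succ0$, $\gamma\in(0,1/2]$.

1. Let $p$ be the least power of two with $p\ge7200h^4/\gamma^2$. Form $A^p$ by squaring, and factor $A^p=QDT$ as in (2.1).
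2. Put $M=D^{1/(2p)}$. Replace $A$ and $X_0$ by $Q^\top AQ$ and $Q^\top X_0Q$. Form $N$, $C$ and $W_0$.
3. For $k=0,1,\dots$, set $W_{k+1}=\operatorname{sym}(C\circ\Phi(W_k))$.
4. When an iterate is wanted, form $X_k=M^{1/2}(W_k^{-1}-I)M^{1/2}$ and return to the original basis.

**Remark 2.1.** If $M=\mu I$ and $X_k$ commutes with $A$, step 3 reduces to

$$X_{k+1}=(A+\mu V)(V+\mu I)^{-1},\qquad V=\tfrac12(X_k+AX_k^{-1}).$$

This is a Newton step followed by (1.3).

The second method groups the indices by the size of $m_i$. It applies the scaled Newton iteration of [3] to overlapping principal submatrices $A_J$ and assembles the results. Grouping by scale is familiar from layered least squares [17].

**Algorithm 2 (windowed method).** Input: $A\succ0$, $\epsilon\in(0,1/2]$.

1. Factor $A=QDT$ as in (2.1). Put $M=D^{1/2}$ and $\theta=8n^2K^3/\epsilon$, and replace $A$ by $Q^\top AQ$.
2. Let $\tau_1=\min_i m_i$. As long as some $m_i\ge\theta\tau_q$ exists, let $\tau_{q+1}$ be the smallest one. Define the windows
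$$J_q=\{i:\ \tau_q/\theta\le m_i<\tau_q\theta^3\}.$$
3. For each $J=J_q$, start from $V_0=\tau_q\theta I$ and $\beta_0=K^{1/2}\theta^2$, and iterate
$$\beta_{k+1}=\sqrt{\tfrac12(\beta_k+\beta_k^{-1})},\qquad V_{k+1}=\frac{V_k+A_JV_k^{-1}}{2\beta_{k+1}}$$
until $\beta_k\le1+1/\theta$. Call the result $V^{(q)}$, with rows and columns indexed by $J_q$.
4. For each pair with $m_i\le m_j$, take the $q$ with $\tau_q\le m_i<\theta\tau_q$. Set $X_{ij}=X_{ji}=V^{(q)}_{ji}$ if $m_j<\theta m_i$, and $X_{ij}=X_{ji}=0$ otherwise. Return $X$ in the original basis.

## 3 Convergence analysis

For $X,Y\succ0$ the Thompson metric is $\delta_T(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$. We first collect some standard facts; see [2].

**Lemma 3.1.** *Let $X,Y\succ0$.*

(a) *$\delta_T(B^\top XB,B^\top YB)=\delta_T(X,Y)$ for nonsingular $B$.*

(b) *(Löwner–Heinz) If $X\preceq Y$ and $0\le t\le1$, then $X^t\preceq Y^t$.*

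(c) *If $X,Y\succeq\alpha I$ with $\alpha>0$, then $\delta_T(X,Y)\le\|X-Y\|/\alpha$.*

Part (c) follows from $Y\preceq(1+\|X-Y\|/\alpha)X$ and symmetry.

**Lemma 3.2.** *A factorization (2.1) of any nonsingular $G\in\mathbb R^{n\times n}$ can be computed deterministically in $O(n^3)$ operations.*

*Proof.* We use the strong rank-revealing QR algorithm of Gu and Eisenstat [7] with parameter $f=\sqrt r$. Given a nonsingular $G$ of order $r\ge2$, it computes in $O(r^3)$ operations a permutation $\Pi$ and a factorization

$$G\Pi=Q_0\begin{pmatrix}R_1&0\\0&R_2\end{pmatrix}\begin{pmatrix}I&F\\0&I\end{pmatrix},\qquad |F_{ij}|\le\sqrt r .$$

Here $Q_0$ is orthogonal, and the order of $R_1$ may be prescribed; we take $\lceil r/2\rceil$. The last factor and its inverse have norm at most $1+r^{3/2}/2\le n^2$.

Factor $R_i=Q_iD_iT_i$ recursively, with $T=1$ for order one. Put

$$Q=Q_0\operatorname{diag}(Q_1,Q_2),\qquad D=\operatorname{diag}(D_1,D_2),\qquad T=\operatorname{diag}(T_1,T_2)\begin{pmatrix}I&F\\0&I\end{pmatrix}\Pi^\top .$$

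The recursion has depth at most $h$, so $\|T\|,\|T^{-1}\|\le n^{2h}$. The costs of the levels decrease geometrically and sum to $O(n^3)$. ∎

For $c\ge1$, call the pair $(A,M)$ *$c$-graded* if

$$c^{-2}M^4\preceq A^2\preceq c^2M^4 .$$

Part (a) of the next proposition is a version of the boosting argument of [1, §9].

**Proposition 3.3.**

(a) *Let $p\ge1$, let $A^p=QDT$ be as in (2.1), and put $M=D^{1/(2p)}$. Then $(Q^\top AQ,M)$ is $K^{1/p}$-graded.*

(b) *If $(A,M)$ is $c$-graded, then $c^{-1}M^2\preceq A\preceq cM^2$,*

$$\|S^tM^{-t}\|=\|M^{-t}S^t\|\le c^{|t|/2}\qquad(|t|\le2), \tag{3.1}$$

*and the matrix $N$ in (2.2) satisfies $\|N\|^2\le c^2-1$.*

*Proof.* (a) The matrix $(Q^\top AQ)^{2p}=DTT^\top D$ lies between $K^{-2}M^{4p}$ and $K^2M^{4p}$. Apply Lemma 3.1(b) with exponent $1/p$.

(b) For $0\le t\le2$, Lemma 3.1(b) gives $c^{-t}M^{2t}\preceq S^{2t}\preceq c^tM^{2t}$. The case $t=1$ is the first claim. These inequalities and their inverses give (3.1).

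Put $\Delta=M^{-1}AM^{-1}-I$. Then $\|\Delta\|\le c-1$, and by (3.1),

$$\|M^{-1}\Delta M\|=\|M^{-2}A-I\|\le c+1 .$$

Since $N=M^{-1/2}\Delta M^{1/2}$, the matrix $N^\top N$ is similar to $\Delta\,(M^{-1}\Delta M)$. Its largest eigenvalue is therefore at most $(c-1)(c+1)$. ∎

The entrywise product with $C$ has a norm bound that does not depend on $M$. Bounds of this kind are classical [10, 11], and we include a short proof.

**Lemma 3.4.** *$\|C\circ Z\|\le h\|Z\|$ for all $Z\in\mathbb R^{n\times n}$.*

*Proof.* We have $C=\int_0^\infty B(t)(1+t)^{-2}\,dt$, where $B(t)_{ij}=1$ if $tm_j<m_i$ and $B(t)_{ij}=0$ otherwise. The weight has integral $1$, and the supports of the rows of $B(t)$ are nested. So it suffices to prove that a zero–one matrix $B$ with at most $2^l-1$ rows and nested row supports satisfies $\|B\circ Z\|\le l\|Z\|$.

We use induction on $l$, the case $l=0$ being empty. Order the rows by decreasing support, and let $r$ be a median row, with support $J$. The block $\{i\le r\}\times J$ of $B$ consists of ones and contributes at most $\|Z\|$. All other ones lie in $\{i<r\}\times J^c$ or in $\{i>r\}\times J$. Each of these two blocks has at most $2^{l-1}-1$ rows and nested supports. They share no row or column, so together they contribute at most $(l-1)\|Z\|$. ∎

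We can now prove global convergence. Let $\mathcal G$ be the map $X_k\mapsto X_{k+1}$ of Algorithm 1.

**Theorem 3.5.** *Let $A\succ0$ and $\gamma\in(0,1/2]$. Then $\mathcal G$ maps the positive definite cone into itself, $\mathcal G(S)=S$, and*

$$\delta_T(\mathcal G(X),\mathcal G(X'))\le\gamma\min\{1,\delta_T(X,X')\}\qquad\text{for all }X,X'\succ0. \tag{3.2}$$

*Consequently, for every $X_0\succ0$ and $k\ge1$,*

$$\delta_T(X_k,A^{1/2})\le\gamma^k\min\{1,\delta_T(X_0,A^{1/2})\}.$$

*The set-up uses at most $4\log_2h+2\log_2(1/\gamma)+14$ squarings, one factorization (2.1), and $O(1)$ further matrix operations. Each step uses one inverse, two products and $O(n^2)$ other operations.*

*Proof.* The counts can be read off from the algorithm.

We first bound $\nu=\|N\|$. Since $\log K\le2h^2$, the number $x=(2\log K)/p$ is at most $\gamma^2/(1800h^2)$. Proposition 3.3 gives $\nu^2\le e^x-1\le2x$, that is,

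$$\nu\le\frac{\gamma}{30h}. \tag{3.3}$$

Let $0\preceq W,W'\preceq I$. Then $I+NW$ is nonsingular and its inverse has norm at most $1/(1-\nu)\le1.1$. Put

$$\Psi(W)=I-(I+NW)^{-1}=NW(I+NW)^{-1}.$$

Then $\|\Psi(W)\|\le1.1\nu$, and the resolvent identity gives $\|\Psi(W)-\Psi(W')\|\le1.21\nu\|W-W'\|$. Since $\Phi(W)=I-(I-W)\Psi(W)$ and $\|I-W\|\le1$,

$$\|\Phi(W)-I\|\le1.1\nu,\qquad \|\Phi(W)-\Phi(W')\|\le3\nu\|W-W'\| .$$

Write $\mathcal H(W)=\operatorname{sym}(C\circ\Phi(W))$ and note that $C\circ I=I/2$. Lemma 3.4 and (3.3) give

$$\tfrac25I\preceq\mathcal H(W)\preceq\tfrac35I,\qquad \|\mathcal H(W)-\mathcal H(W')\|\le\frac{\gamma}{10}\|W-W'\|. \tag{3.4}$$

So $\mathcal G$ is well defined and has positive definite values. Since $W_*$ is symmetric, (2.3) gives $\mathcal G(S)=S$.

Now let $Y,W$ and $Y',W'$ correspond to $X$ and $X'$ by (2.2), and put $\delta=\delta_T(X,X')=\delta_T(Y,Y')$. We have $Y'\preceq e^\delta Y$, and the function $t\mapsto(1+e^t)^{-1}$ is $\frac14$-Lipschitz. Hence

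$$W'\succeq(I+e^\delta Y)^{-1}\succeq W-\tfrac{\delta}{4}I .$$

The same holds with the roles exchanged. As $W$ and $W'$ both lie between $0$ and $I$, we get

$$\|W-W'\|\le\min\{1,\delta\}. \tag{3.5}$$

Finally, by (3.4), the matrices $Y_+=\mathcal H(W)^{-1}-I$ and $Y_+'=\mathcal H(W')^{-1}-I$ are both $\succeq\frac23I$, and

$$\|Y_+-Y_+'\|\le\tfrac{25}{4}\|\mathcal H(W)-\mathcal H(W')\| .$$

Lemma 3.1(a) and (c) yield

$$\delta_T(\mathcal G(X),\mathcal G(X'))=\delta_T(Y_+,Y_+')\le\tfrac{75}{8}\|\mathcal H(W)-\mathcal H(W')\|\le\gamma\|W-W'\| .$$

Together with (3.5), this proves (3.2). Taking $X'=S$ and iterating gives the error bound. ∎

The proof uses the set-up only through (3.3), so the squaring can be omitted whenever a matrix $M$ satisfying (3.3) is already known.

The analysis of Algorithm 2 rests on a locality property. An entry of $S$ is determined, to high relative accuracy, by the part of $A$ at nearby scales. For a related perturbation bound for graded matrices, see Mathias [12].

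**Proposition 3.6.** *Let $(A,M)$ be $c$-graded. Then*

$$|S_{ji}|\le c^{3/2}m_i^2/m_j\qquad\text{for all }i,j. \tag{3.6}$$

*Let $0<a<b$, $J=\{i:a\le m_i<b\}$ and $S_J=(A_J)^{1/2}$. Then*

$$|S_{ji}-(S_J)_{ji}|\le\sqrt n\,c^{5/2}\Big(\frac{m_im_j}{b}+a\Big)\qquad\text{for all }i,j\in J. \tag{3.7}$$

*Proof.* By (3.1), $\|S^te_i\|\le c^{|t|/2}m_i^t$ for $|t|\le2$. Since $S_{ji}=(S^{-1}e_j)^\top(Ae_i)$, this gives (3.6).

Let $E$ consist of the columns of $I$ indexed by $J$, so that $A_J=E^\top AE$. The matrix $SES_J^{-1}$ has orthonormal columns. Also $\|S_Je_i\|^2=A_{ii}\le cm_i^2$ for $i\in J$.

Let $P_+$ and $P_-$ be the coordinate projections onto $\{i:m_i\ge b\}$ and $\{i:m_i<a\}$. We have to bound the entries of $Z=SE-ES_J$ in the rows indexed by $J$. This matrix satisfies

$$SZ+ZS_J=AE-EA_J=(P_++P_-)AE .$$

Hence $Z=Z_++Z_-$, where $Z_\pm$ is the unique solution of $SZ_\pm+Z_\pm S_J=P_\pm AE$.

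In eigenbases of $S$ and $S_J$, solving such an equation divides each entry by $\sigma+\sigma'$, where $\sigma$ and $\sigma'$ are eigenvalues of $S$ and $S_J$. We use the two inequalities

$$\frac1{\sigma+\sigma'}\le\frac1{\sigma'},\qquad \frac{1}{\sigma(\sigma+\sigma')\sigma'}\le\frac1{\sigma^2\sigma'} .$$

The first, with (3.1), gives

$$\|Z_-\|_F\le\|P_-AES_J^{-1}\|_F\le\sqrt n\,\|P_-S\|\le\sqrt n\,\|P_-M\|\,\|M^{-1}S\|\le\sqrt n\,c^{1/2}a .$$

The second gives

$$\|S^{-1}Z_+S_J^{-1}\|_F\le\|A^{-1}P_+AES_J^{-1}\|_F\le\sqrt n\,\|A^{-1}P_+S\| .$$

Since $M$ commutes with $P_+$, we can write $A^{-1}P_+S=(A^{-1}M^2)(M^{-1}P_+)(M^{-1}S)$, which has norm at most $c^{3/2}/b$. Therefore

$$|(Z_+)_{ji}|\le\|Se_j\|\,\|S^{-1}Z_+S_J^{-1}\|\,\|S_Je_i\|\le\sqrt n\,c^{5/2}\,m_im_j/b .$$

Adding the bounds for $Z_+$ and $Z_-$ proves (3.7). ∎

**Theorem 3.7.** *Let $A\succ0$ and $\epsilon\in(0,1/2]$. Algorithm 2 returns a symmetric positive definite $X$ with*

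$$\|XA^{-1/2}-I\|\le\epsilon/2\qquad\text{and}\qquad\delta_T(X,A^{1/2})\le\epsilon .$$

*Each window takes at most $2\log_2\log\theta+4$ Newton steps, and the window sizes sum to at most $4n$. The total cost is one factorization (2.1) and the work of $O(\log\log(n/\epsilon))$ matrix operations, independently of $A$.*

*Proof.* By Proposition 3.3 with $p=1$, the pair $(A,M)$ is $K$-graded.

*Newton steps.* Fix a window $J=J_q$. Restricting $K^{-1}M^2\preceq A\preceq KM^2$ to $J$ shows that the eigenvalues of $S_J$ lie in $[K^{-1/2}\tau_q/\theta,\;K^{1/2}\tau_q\theta^3]$.

The iterates $V_k$ are functions of $A_J$. Let $v_k$ and $\sigma$ be corresponding eigenvalues of $V_k$ and $S_J$. Then $v_0/\sigma\in[\beta_0^{-1},\beta_0]$. If $v_k/\sigma\in[\beta_k^{-1},\beta_k]$, then

$$\tfrac12(v_k/\sigma+\sigma/v_k)\in[1,\beta_{k+1}^2],$$

so $v_{k+1}/\sigma\in[\beta_{k+1}^{-1},\beta_{k+1}]$. At termination we therefore have

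$$\|V^{(q)}S_J^{-1}-I\|\le1/\theta. \tag{3.8}$$

The numbers $u_k=\log\beta_k$ satisfy $u_0\le3\log\theta$ and

$$u_{k+1}=\tfrac12\log\cosh u_k\le\min\{u_k/2,\;u_k^2/4\}.$$

After $\lceil\log_2(3\log\theta)\rceil$ steps we have $u_k\le1$. After $\lceil\log_2\log\theta\rceil$ further steps,

$$u_k\le4\cdot4^{-\log\theta}\le\frac1{2\theta}\le\log(1+1/\theta),$$

where we used $\theta\ge2^{17}$. This proves the step count.

*Cost.* An index $i$ belongs to $J_q$ exactly when $\tau_q\in(m_i/\theta^3,\,m_i\theta]$. Since $\tau_{q+1}\ge\theta\tau_q$, this happens for at most four values of $q$. So $\sum_q|J_q|\le4n$, and one Newton step on all windows costs no more than $O(1)$ matrix operations. Moreover $\log\theta=O(\log^2n+\log(1/\epsilon))$.

*Accuracy.* Let $m_i\le m_j$. If $m_j\ge\theta m_i$, then $X_{ji}=0$ and (3.6) gives $|X_{ji}-S_{ji}|\le K^{3/2}m_i/\theta$.

Otherwise $\tau_q\le m_i\le m_j<\theta^2\tau_q$, so $i,j\in J=J_q$. With $a=\tau_q/\theta$ and $b=\tau_q\theta^3$ we have $a\le m_i/\theta$ and $m_j/b\le1/\theta$. Hence (3.7) and (3.8) give

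$$|S_{ji}-(S_J)_{ji}|\le\frac{2\sqrt n\,K^{5/2}m_i}{\theta},\qquad |V^{(q)}_{ji}-(S_J)_{ji}|\le\frac{\|S_Je_i\|}{\theta}\le\frac{K^{1/2}m_i}{\theta}.$$

Thus, for all $i$ and $j$,

$$|X_{ji}-S_{ji}|\le3\sqrt n\,K^{5/2}\min\{m_i,m_j\}/\theta .$$

Every entry of $(X-S)M^{-1}$ is then at most $3\sqrt n\,K^{5/2}/\theta$ in modulus. By (3.1),

$$\|XS^{-1}-I\|\le\|(X-S)M^{-1}\|\,\|MS^{-1}\|\le3n^{3/2}K^3/\theta\le\epsilon/2 .$$

The symmetric matrix $S^{-1/2}XS^{-1/2}$ is similar to $XS^{-1}$, so its eigenvalues lie in $[1-\epsilon/2,\,1+\epsilon/2]$. It follows that $X\succ0$ and $\delta_T(X,S)\le\epsilon$. ∎

The accuracy argument uses step 3 only through (3.8) and the symmetry of $V^{(q)}$. This gives part (b) below.

**Corollary 3.8.** *Let $\epsilon\in(0,1/2]$.*

(a) *The orthogonal polar factor of any nonsingular $G\in\mathbb R^{n\times n}$ can be computed to error $\epsilon$ in the spectral norm with one factorization (2.1) and the work of $O(\log\log(n/\epsilon))$ matrix operations. For symmetric $G$ this is the matrix sign function, and no bound on the spectral gap is needed.*

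(b) *For every $A\succ0$, a matrix $X\succ0$ with $\delta_T(X,A^{1/2})\le\epsilon$ can be computed deterministically in $O(n^3+n^2\operatorname{polylog}(n/\epsilon))$ arithmetic operations.*

*Proof.* (a) Write $G=US$ with $U$ orthogonal and $S=(G^\top G)^{1/2}$. Apply Theorem 3.7 to $G^\top G$. Then $\|GX^{-1}-U\|=\|SX^{-1}-I\|\le\epsilon$.

(b) We use Sobczyk's algorithm [15]. For a Hermitian $B$ of order $r$ with $\|B\|\le1$, it returns $\widetilde Q$ and a real diagonal $\Lambda$ with

$$\|B-\widetilde Q\Lambda\widetilde Q^*\|\le\eta,\qquad\|\widetilde Q^*\widetilde Q-I\|\le\eta .$$

It takes $O(r^\omega\log r+r^2\operatorname{polylog}(r/\eta))$ operations, where $\omega<3$ is an exponent for matrix multiplication.

On each window apply it to $B=A_J/(K\tau_q^2\theta^6)$, which satisfies $\theta^{-9}I\preceq B\preceq I$, with $\eta=\theta^{-11}$. Then $\Lambda\succ0$, and $V=\widetilde Q\Lambda^{1/2}\widetilde Q^*\succeq0$ satisfies $\|V^2-B\|\le3\eta$. The identity

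$$B^{1/2}(V-B^{1/2})+(V-B^{1/2})V=V^2-B$$

gives $\|V-B^{1/2}\|\le3\eta\theta^{9/2}$, and hence $\|VB^{-1/2}-I\|\le3\eta\theta^9\le1/\theta$. The real part of $V$, rescaled, therefore satisfies (3.8). Summing the costs over the windows proves the claim. ∎

## 4 Comparison with scalar scaling

We report no numerical experiments, and compare the methods through a lower bound instead.

Call a method *rational* if it builds matrices from $I$ and $A$ by linear combinations, products and inverses. Its scalar coefficients may depend on $A$ in any way. With their usual starting points, both iterations of [14], Sra's iteration, gradient descent, and the scaled Newton, Padé and Zolotarev square root iterations are rational.

**Proposition 4.1.** *For each $n\ge2$ there is an $A\succ0$ of order $n$ on which every rational method needs at least $\log_2\lfloor n/2\rfloor$ products and inverses to produce an $X\succ0$ with $\delta_T(X,S)\le\log2$. On this matrix, iteration (1.3) started at $(A+I)/2$ needs at least $\lfloor n/2\rfloor-1$ steps, even if $\mu>0$ changes at every step.*

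*Proof.* Put $l=\lfloor n/2\rfloor$, $x_j=2^{44j}$ and $y_j=25x_j$ for $1\le j\le l$. Let $A\succ0$ have these $2l$ numbers among its eigenvalues.

Suppose that $X=r(A)$, where $r=f/g$ with $\deg f,\deg g\le d$ and $g(A)$ nonsingular. Suppose also that $\delta_T(X,S)\le\log2$. Then $\frac12\sqrt\lambda\le r(\lambda)\le2\sqrt\lambda$ at each eigenvalue $\lambda$ of $A$. Consider the $l\times l$ matrix

$$L_{ij}=(x_ix_j)^{1/4}\,\frac{r(y_i)-r(x_j)}{y_i-x_j}.$$

The polynomial $(f(y)g(x)-f(x)g(y))/(y-x)$ has degree less than $d$ in each variable, so $\operatorname{rank}L\le d$.

On the diagonal, $L_{jj}\ge(\frac52-2)/24=1/48$. For $i\ne j$ put $z=\max\{x_i,x_j\}$. Then $|r(y_i)-r(x_j)|\le10\sqrt z$ and $|y_i-x_j|\ge z/2$, so $|L_{ij}|\le20\cdot2^{-11|i-j|}$. The off-diagonal entries of each row thus have absolute sum at most $40/2047<1/48$. So $L$ is nonsingular and $d\ge l$.

Now write all matrices formed by a rational method over one common denominator, and let $d$ bound the degrees of the numerators and the denominator. Initially $d=1$. A linear combination leaves $d$ unchanged, and a product or an inverse at most doubles it. This proves the first claim.

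A step of (1.3) replaces $f/g$ by $(\lambda g+\mu f)/(f+\mu g)$, which raises the degree by at most one. This proves the second claim. ∎

On the same matrix, Algorithms 1 and 2 reach this accuracy with one factorization and the work of $O(\log\log n)$ matrix operations. In the worst case they are therefore exponentially cheaper than every rational method.

## 5 Conclusion

A diagonal scaling matrix, obtained from a rank-revealing factorization, removes the condition number from the convergence theory of the positive definite square root. It yields a fixed point map that contracts the whole cone by any prescribed factor, with one inverse and two products per step. It also reduces the problem to submatrices on which $O(\log\log(n/\epsilon))$ Newton steps suffice.

These are worst-case results in exact arithmetic, and the constants have not been optimized. The gain of Algorithm 2 over (1.2) appears only when $\log\log\kappa$ is large compared with $\log\log(n/\epsilon)$. We have not carried out a rounding error analysis. In particular, the set-up of Algorithm 1 forms a high power of $A$ and would have to be reorganized for floating point use.

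## References

1. Allamigeon X., Dadush D., Loho G., Natura B. and Végh L. A.: Interior point methods are not worse than Simplex. arXiv:2206.08810.
2. Bhatia R.: Positive Definite Matrices. Princeton University Press (2007).
3. Byers R. and Xu H.: A new scaling for Newton's iteration for the polar decomposition and its backward stability. SIAM J. Matrix Anal. Appl. **30**, 822–843 (2008).
4. Diakonikolas I., Tzamos C. and Kane D. M.: A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008.
5. Gao B., Kressner D. and Shao M.: A mixed precision algorithm for the matrix square root. arXiv:2607.12430 (2026).
6. Gawlik E. S.: Zolotarev iterations for the matrix square root. SIAM J. Matrix Anal. Appl. **40**, 696–719 (2019).
7. Gu M. and Eisenstat S. C.: Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. **17**, 848–869 (1996).
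8. Higham N. J.: Functions of Matrices: Theory and Computation. SIAM (2008).
9. Jain P., Jin C., Kakade S. M. and Netrapalli P.: Global convergence of non-convex gradient descent for computing matrix squareroot. Proc. AISTATS, 479–488 (2017).
10. Kwapień S. and Pełczyński A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970).
11. Mathias R.: The Hadamard operator norm of a circulant and applications. SIAM J. Matrix Anal. Appl. **14**, 1152–1167 (1993).
12. Mathias R.: A bound for the matrix square root with application to eigenvector perturbation. SIAM J. Matrix Anal. Appl. **18**, 861–867 (1997).
13. Nakatsukasa Y. and Freund R. W.: Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. SIAM Rev. **58**, 461–493 (2016).
14. Oviedo H., Lara H. and Dalmau O.: Scaled fixed point algorithm for computing the matrix square root. arXiv:2002.08471 (2020).
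15. Sobczyk A.: Deterministic complexity analysis of Hermitian eigenproblems. Proc. ICALP, LIPIcs **334**, Article 131 (2025).
16. Sra S.: On the matrix square root via geometric optimization. arXiv:1507.08366.
17. Vavasis S. A. and Ye Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996).
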